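\documentclass[12pt]{article}
\usepackage[top=20truemm,bottom=20truemm,left=30truemm,right=30truemm]{geometry}
\usepackage{enumerate,indentfirst,amsmath,amssymb,amsthm,ascmac}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\uW}{\underline{W}}
\newcommand{\oW}{\overline{W}}
\newcommand{\eps}{\varepsilon}

\title{A game-theoretic derivation of temperature and randomness from Kelvin's principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a game in which Scientist, equipped with a finite memory, operates reversibly on a single configuration of an infinite spin system and collects the energy released. The rules contain no probabilities, odds, or heat bath. We prove that, up to an additive constant, the only constraints on the work he can secure are the available energy and Jarzynski's bound for the Gibbs measures at all positive temperatures. For a computable Hamiltonian, it follows that one computable engine with one bit of memory extracts infinite work from a configuration if and only if the configuration has infinite excitation energy and is not Martin-L\"of random for any such Gibbs measure. On a random configuration, the optimal work is the temperature times the randomness deficiency, up to a bounded term. Long-range interactions, disorder, and phase transitions are allowed. As applications, we obtain a Markovian law of large numbers without a Forecaster, the zeroth law, and a formula for Gibbs probabilities in terms of memory size.
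\end{abstract}

%==================================================================
\section{Introduction}
%==================================================================

In game-theoretic probability \cite{SV}, a limit theorem is a betting strategy that becomes infinitely rich on every sequence violating it. Nomura and Fujiwara \cite{NF} proved such a theorem for a Markovian Forecaster by means of the Lempel-Ziv code, and gave it a mechanical reading through Szil\'ard's engine. If Nature disobeys the law of large numbers, then Scientist obtains infinite work, contrary to Kelvin's form of the second law. In that engine, however, the probabilities are present from the start, as the ratios of the chamber volumes. The authors leave open how equilibrium, thermal contact, temperature, and free energy can be brought into the game \cite[Section 5]{NF}.

We solve this problem for classical spin systems, with a game whose rules mention only energy and reversibility. Temperature and Gibbs measures will appear in the solution of the game.

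Let $\Omega:=\{1,\dots,A\}$. A \emph{configuration} is an element $x=x_1x_2\cdots$ of $\Omega^\infty$, whose indices may enumerate the sites of any countable lattice. Write $x\sim y$ if $x$ and $y$ differ at finitely many sites. A \emph{pattern} is an element $u\in\Omega^B$ with $B$ finite, and $x[u]$ denotes $x$ overwritten by $u$ on $B$. Logarithms are natural.

A \emph{Hamiltonian} assigns to each pair $x\sim y$ the energy $H(x,y)$ released when $x$ is turned into $y$, so that $H(x,y)+H(y,z)=H(x,z)$. We assume throughout that, for some integer $r\ge1$ and some $\delta>0$, the following conditions hold.
\begin{enumerate}
\item[(H1)] For each pattern $u$, the function $x\mapsto H(x,x[u])$ is continuous.
\item[(H2)] $|H(x,y)|\le1$ whenever $x$ and $y$ differ at no more than $r$ sites.
\item[(H3)] There are disjoint sets $B_1,B_2,\dots$ of at most $r$ sites each, called \emph{cells}, and patterns $u_j,v_j\in\Omega^{B_j}$ such that
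\[ \Delta_j(x):=H(x[v_j],x[u_j])\ge\delta\qquad\text{for all $j$ and $x$}. \]
\end{enumerate}
The bound $1$ in (H2) only fixes the unit of energy, and (H3) says that the system does not become trivial at infinity. Passing to a subsequence and using (H1), we also assume that each cell lies to the right of its predecessors and that, for $i<j$, a change inside $B_j$ alters $\Delta_i$ by at most $2^{-j}$.

In a suitable unit, these conditions hold for every absolutely summable translation-invariant interaction on $\mathbb{Z}^d$ with $H\not\equiv0$. Indeed, some change at one site releases positive energy. By continuity, this energy stays bounded away from zero once a finite neighborhood is fixed, and disjoint translates of the neighborhood serve as cells. The conditions also hold for Ising spin glasses on infinite connected graphs of bounded degree, with couplings bounded away from $0$ and $\infty$ in modulus.

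Given an integer $D\ge1$, consider the following game.

\medskip
\begin{itembox}[l]{\bf Kelvin's game with $D$ memory states}
\textbf{Players} : Scientist and Nature. \\
\textbf{Protocol} : \\
\hspace*{1em}Scientist announces a permutation $\sigma_n$ of $\Omega^n\times\{1,\dots,D\}$ for each $n\ge1$. \\
\hspace*{1em}Nature announces $\omega\in\Omega^\infty$. \\
\hspace*{1em}$x^{(0)}:=\omega$, \ $m_0:=1$, \ $W_0:=0$. \\
\hspace*{1em}FOR $n\in\mathbb{Z}_{>0}$ : \\
\hspace*{2.5em}$(x^{(n)},m_n):=\sigma_n(x^{(n-1)},m_{n-1})$, the sites beyond $n$ being untouched. \\
\hspace*{2.5em}$W_n:=W_{n-1}+H(x^{(n-1)},x^{(n)})$. \\
\hspace*{1em}END FOR.
\end{itembox}

\medskip
We call the sequence $(\sigma_n)_n$ an \emph{engine}. Scientist gets no free look at $\omega$. Whatever his engine learns must be stored in its memory or in the spins themselves. An engine is \emph{prudent} if there is a constant $c$ such that
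\[ W_{n'}(\omega)\ge W_n(\omega)-c\qquad\text{for all $n'\ge n\ge0$ and all $\omega$}. \]
Thus a finite reserve of energy keeps it running, and work delivered beyond the reserve is never called back. Put $\uW:=\liminf_nW_n$ and $\oW:=\sup_nW_n$. For a prudent engine we have $\oW-c\le\uW\le\oW$, and $\oW$ is lower semicontinuous.

No engine can obtain more than the \emph{excitation energy}
\[ E(x):=\sup_{y\sim x}H(x,y)\in[0,\infty], \]
which vanishes exactly on the ground states. To state the other constraint, let
\[ \gamma_n^\beta(s\mid x):=\frac{e^{-\beta H(x[s],x)}}{\sum_{s'\in\Omega^n}e^{-\beta H(x[s'],x)}},\qquad(s\in\Omega^n). \]
A probability measure on $\Omega^\infty$ is a \emph{Gibbs measure} at inverse temperature $\beta$ if, for every $n$, the conditional law of the first $n$ sites given the others is $\gamma_n^\beta$ \cite{Georgii}. These measures form a nonempty compact set $\G_\beta$. For a measurable function $f$, define
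\[ \cost(f):=\sup_{0<\beta<\infty}\ \sup_{\mu\in\G_\beta}\int e^{\beta f}\,d\mu. \]
Our main theorem solves Kelvin's game up to an additive constant.

\begin{thm}\label{thm:duality}
\begin{enumerate}[(a)]
\item Every engine with $D$ memory states satisfies $\uW\le E$ and $\cost(\uW)\le D$.
\item Let $f:\Omega^\infty\to[0,\infty]$ be lower semicontinuous, with $f\le E$ and $\cost(f)<D$. Then some prudent engine with $D$ memory states satisfies
\[ f(\omega)-4\le\uW(\omega)\le\oW(\omega)\le f(\omega)+4\qquad\text{for every }\omega\in\Omega^\infty. \]
\end{enumerate}
\end{thm}

Part (a) is a familiar form of Jarzynski's relation with feedback \cite{Jarzynski,SU}. The substance lies in part (b). Its conclusion holds at every configuration, although $\cost(f)$ sees only those that are typical for Gibbs measures.

We next define the temperature of a single configuration. Let $\nu_n^0(x)$ and $\nu_n^1(x)$ count the indices $j\le n$ for which $x$ shows $u_j$ and $v_j$ on $B_j$, respectively, and put
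\[ Y_j^\beta(x):=\one\{x_{B_j}=v_j\}-e^{-\beta\Delta_j(x)}\,\one\{x_{B_j}=u_j\}. \]
For $0<\beta<\infty$, the configurations \emph{of inverse temperature $\beta$} form the set
\[ X_\beta:=\Bigl\{x\ \Big|\ \lim_{n\to\infty}\frac1n\sum_{j=1}^nY_j^\beta(x)=0\ \text{ and }\ \liminf_{n\to\infty}\frac{\nu_n^0(x)}{n}>0\Bigr\}. \]
If all $\Delta_j$ equal a constant $\Delta$, membership implies Boltzmann's law $\nu_n^1/\nu_n^0\to e^{-\beta\Delta}$. By a \emph{test} we mean a lower semicontinuous function $t:\Omega^\infty\times(0,\infty)\to[0,\infty]$ such that $\int t(x,\beta)\,d\mu(x)\le1$ for all $\beta$ and all $\mu\in\G_\beta$.

\begin{thm}\label{thm:temperature}
For every test $t$, there is a prudent engine with one bit of memory $(D=2)$ that has the following properties.
\begin{enumerate}[(a)]
\item If $E(\omega)=\infty$ and $\omega$ belongs to no $X_\beta$, then $W_n(\omega)\to\infty$.
\item If $\omega\in X_\beta$, then
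\[ \uW(\omega)\ge\frac1\beta\log\Bigl(1+\frac{t(\omega,\beta)}{10}\Bigr)-4. \]
\end{enumerate}
\end{thm}

To respect Kelvin's principle, a configuration of infinite energy must therefore have a temperature and pass the test at that temperature. The engine is not told what the temperature is.

For computable engines this becomes an exact characterization. We call $H$ \emph{computable} if the functions in (H1) are computable, uniformly in $u$. In that case we take $\delta$ rational and the cells computable; after $\delta$ is slightly decreased, they can be found one after another by exhaustive search. Let $\mathbf{t}(x,\mu)$ be a universal uniform randomness test \cite{Levin,Gacs05,BGHRS}, so that $x$ is Martin-L\"of random for $\mu$ exactly when $\mathbf{t}(x,\mu)<\infty$. The \emph{randomness deficiency} of $x$ at inverse temperature $\beta$ is
\[ d(x,\beta):=\log\Bigl(1+\min_{\mu\in\G_\beta}\mathbf{t}(x,\mu)\Bigr). \]

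\begin{thm}\label{thm:random}
Let $H$ be computable. There is a computable prudent engine with one bit of memory, with work $W_n^*$, such that the following are equivalent for every $\omega\in\Omega^\infty$.
\begin{enumerate}[(i)]
\item $W_n^*(\omega)$ does not tend to infinity.
\item No computable prudent engine, of any memory size, extracts infinite work from $\omega$.
\item Either $E(\omega)<\infty$, or $\omega$ is Martin-L\"of random for some $\mu\in\G_\beta$ with $0<\beta<\infty$.
\end{enumerate}
In the second case of (iii), the number $\beta$ is unique, $\omega\in X_\beta$, and
\begin{equation}\label{eqn:free}
 \sup_nW_n^*(\omega)=\frac{d(\omega,\beta)}{\beta}+O\Bigl(1+\frac1\beta\Bigr).
\end{equation}
Every computable prudent engine satisfies \eqref{eqn:free} with $\le$ in place of equality. The implied constants depend on the engine and on $H$, but not on $\omega$ or $\beta$.
\end{thm}

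Theorem \ref{thm:random} identifies thermal equilibrium, understood as the impossibility of extracting infinite work, with algorithmic randomness. Formula \eqref{eqn:free} identifies the free energy of an individual configuration, measured from equilibrium.

The closest classical result is the theorem of Pusz and Woronowicz \cite{PW} and Lenard \cite{Lenard} that completely passive states are Gibbs states or ground states. It starts from a statistical state, takes independent copies, and concerns the mean work. Theorem \ref{thm:random} is a counterpart for one configuration, in which statistical behavior is a conclusion. Hiura \cite{Hiura} derived the Gibbs law of large numbers from a game-theoretic second law, with the temperature supplied by the protocol, and suggested studying algorithmic randomness in that setting. He noted that there is no universal computable betting strategy. Our engine can be universal because it may return to sites that it has already passed.

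The link between compressibility and work goes back to Bennett \cite{Bennett} and Zurek \cite{Zurek}. G\'acs \cite{Gacs94} related entropy to randomness tests, and Ebtekar and Hutter \cite{EH} proved algorithmic fluctuation inequalities. Recently Merhav \cite{Merhav} related the work of finite-state information engines on an individual sequence to its finite-state complexity. In these treatments of work extraction, information is converted into work by a given heat bath. For closed quantum systems, Chiba et al.\ \cite{Chiba} showed that finite-time macroscopic operations draw no extensive work from equilibrium states, including pure ones. The task specific to our setting is the converse without a bath. We must find a bath inside an arbitrary configuration of an interacting system, and use it at all temperatures at once with a bounded total loss.

Section 2 collects the lemmas, which are proved in the Appendix. Section 3 proves the three theorems. Section 4 applies them to Markov chains, thermal contact, and the meaning of probability, and Section 5 discusses what remains open.

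%==================================================================
\section{Preliminaries}
%==================================================================

\subsection{Engines built from strokes}

A map $F:\Omega^n\to\Omega^n$ acts on longer words and on configurations by leaving the sites beyond $n$ untouched. We call $F$ a \emph{$D$-stroke} if each word has at most $D$ preimages.

\begin{lem}\label{lem:stroke}
For every engine with $D$ memory states, the map $\omega\mapsto x^{(n)}$ is a $D$-stroke. Conversely, given $D$-strokes $F_0=\mathrm{id},F_1,F_2,\dots$, there are such an engine and times $0=n_0<n_1<\cdots$ with $x^{(n)}=F_i\omega$ for $n_i\le n<n_{i+1}$. The engine is computable if $(F_i)_i$ is.
\end{lem}

It is easier to design random moves than strokes. For a stochastic matrix $K$ on $\Omega^n$, we call the column sum $\sum_xK(x,y)$ the \emph{load} at $y$.

\begin{lem}\label{lem:hall}
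If every load of $K$ is at most the integer $D$, then there is a $D$-stroke $F$ with $K(x,Fx)>0$ for all $x\in\Omega^n$.
\end{lem}

A function on $\Omega^\infty$ is \emph{local} if it is real-valued and depends on finitely many sites. If reversibility is ignored, the available energy is the only constraint.

\begin{lem}\label{lem:irreversible}
Let $g$ be local with $0\le g\le E$. There are an integer $a$ and a map $\varphi:\Omega^a\to\Omega^a$ such that $g$ depends only on the first $a$ sites and $|H(x,\varphi x)-g(x)|<1$ for all $x$.
\end{lem}

The next lemma transfers a bound on $\cost(g)$ to finite volumes.

\begin{lem}\label{lem:volume}
The set of pairs $(\beta,\mu)$ with $\mu\in\G_\beta$ is closed. If $g\ge0$ is local, $\cost(g)<D_1$, and $\beta_1<\infty$, then for all sufficiently large $b$,
\[ \sum_{s\in\Omega^b}\gamma_b^\beta(s\mid x)\,e^{\beta g(x[s])}\le D_1\qquad(x\in\Omega^\infty,\ 0\le\beta\le\beta_1). \]
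\end{lem}

\subsection{Properties of the temperature}

\begin{lem}\label{lem:thermometer}
The sets $X_\beta$ are pairwise disjoint, and each $x\in X_\beta$ satisfies $\liminf_n\nu_n^1(x)/n>0$ and $E(x)=\infty$. Moreover, there is a test $t_0$ such that $t_0(x,\beta)<\infty$ implies $x\in X_\beta$. It is lower semicomputable if $H$ is computable.
\end{lem}

In particular, $\mu(X_\beta)=1$ for $\mu\in\G_\beta$. The last lemma says that we can ask for infinite work on configurations of the wrong temperature at almost no cost.

\begin{lem}\label{lem:cutoff}
Let $I$ be empty or an open interval with positive rational endpoints, let $I^c:=(0,\infty)\setminus I$, and let $\eps>0$ be rational. There is a lower semicontinuous $\chi=\chi_{I,\eps}:\Omega^\infty\to[0,\infty]$ such that
\begin{enumerate}[(a)]
\item $\int(e^{\beta\chi}-1)\,d\mu\le\eps$ for all $\beta\in I^c$ and $\mu\in\G_\beta$;
\item $\chi(x)=\infty$ whenever $E(x)=\infty$ and $x\notin\bigcup_{\beta\in I^c}X_\beta$.
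\end{enumerate}
If $H$ is computable, then $\chi$ is lower semicomputable, uniformly in $I$ and $\eps$.
\end{lem}

By Lemma \ref{lem:thermometer}, property (b) gives $\chi_{I,\eps}=\infty$ on $X_\beta$ for every $\beta\in I$.

%==================================================================
\section{Proofs of Theorems \ref{thm:duality}, \ref{thm:temperature}, and \ref{thm:random}}
%==================================================================

The central step is the construction of a single stroke.

\begin{prop}\label{prop:stroke}
Let $g$ be local with $0\le g\le E$ and $\cost(g)<D$. Then there is a $D$-stroke $F$ such that $|H(x,Fx)-g(x)|<4$ for all $x\in\Omega^\infty$.
\end{prop}

The idea is to look among distant cells for many two-level systems with almost the same gap. If enough of them are excited, they serve as a heat bath, and we count states in energy shells, as is done with an ideal bath in the theory of thermal operations \cite{HO,AMOP}. If the search fails, or the bath is too cold, then excited cells are rare. In that case the position of one new excitation holds a large amount of information at a bounded cost in energy, and this absorbs the irreversibility of Lemma \ref{lem:irreversible}.

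\begin{proof}
\emph{Step 1: Constants.}
Choose $D_1$ with $\cost(g)<D_1<D$. Since $g\ge0$, we have $D_1>1$. Put $\rho:=(D-D_1)/3$ and $\eps:=\delta/6$, and take $a$ and $\varphi$ from Lemma \ref{lem:irreversible}. We make the remaining choices in the following order.
\begin{enumerate}[(1)]
\item Choose $\eta\in(0,1/2]$ with $4\eta A^a\le\rho$, and put $\beta_1:=\delta^{-1}\log(2/\eta)$.
\item Choose $b\ge a$ as in Lemma \ref{lem:volume}, and an integer $R\ge1+(b+\max g)/\delta$.
\item Choose $j_0$ so that $B_{j_0+1}$ lies beyond site $b$ and $|H(x[s],x)-H(y[s],y)|\le\eps$ for all $s\in\Omega^b$ whenever $x$ and $y$ agree to the left of $B_{j_0+1}$.
\item Choose $N\ge2R/\eta$ so large that, with $\kappa:=\sqrt{1+\rho/D_1}$,
\begin{equation}\label{eqn:binomial}
 \kappa^{-1}z^i\le\binom{N}{L-i}\Big/\binom NL\le\kappa z^i,\qquad z:=\min\Bigl\{1,\frac{L}{N-L}\Bigr\},
\end{equation}
for all integers $i,L$ with $|i|\le R$ and $\eta N/2\le L\le N/2+R$. This is possible because, for $|L'-L|\le R$, the ratio $\binom{N}{L'-1}/\binom{N}{L'}=L'/(N-L'+1)$ equals $z\,(1+O(R/(\eta N)))$.
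\item Put $N_1:=N\lceil N/\eps\rceil$, and choose $J>N_1$ with $A^{a+r}N_1/(J-N_1)\le\rho$.
\item Select $J$ cells of index greater than $j_0$, from left to right, and then a site $n$ beyond them, with the following property. For each selected cell $B_j$, we have $|\Delta_j(x)-\Delta_j(y)|\le\eps/J$ whenever $x$ and $y$ agree to the left of the next selected cell, or, for the last one, on the first $n$ sites.
\end{enumerate}
Choices (3) and (6) are possible by uniform continuity. For the rest of the proof, ``cell'' means one of the $J$ selected cells.

\smallskip
\emph{Step 2: The bath.}
A cell $B_j$ is \emph{active} in $x$ if it shows $u_j$ or $v_j$, and \emph{excited} if it shows $v_j$. Let $x^\circ$ be obtained from $x$ by writing $1$ on the first $b$ sites and $u_j$ on every active cell. Let $\bar x$ be obtained from $x^\circ$ by also writing $1$ on all sites beyond $n$. Then $\bar x$ depends only on $x_1\cdots x_n$ and has the same active cells as $x$. Put
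\[ h(s):=H(\bar x[s],\bar x),\qquad(s\in\Omega^b). \]

We rebuild $x$ from $x^\circ$ by exciting its excited cells from right to left, and finally writing $s:=x_1\cdots x_b$. Just before $B_j$ is excited, the current configuration agrees with $\bar x$ on the sites named in (6). Just before $s$ is written, it agrees with $\bar x$ on the sites named in (3). Hence
\begin{equation}\label{eqn:additive}
 \Bigl|H(x,x^\circ)-h(s)-\sum_{B_j\text{ excited in }x}\Delta_j(\bar x)\Bigr|\le2\eps.
\end{equation}

Suppose that $x$ has at least $N_1$ active cells. The numbers $\Delta_j(\bar x)$ lie in $[\delta,1]$. By the pigeonhole principle, there are $\Delta\in[\delta,1]$ and $N$ active cells with $|\Delta_j(\bar x)-\Delta|\le\eps/N$. We fix such a choice as a function of $\bar x$, and call these $N$ cells the \emph{bath}.

The \emph{fibre} of $x$ consists of everything obtained from $x$ by rewriting the first $b$ sites and setting each bath cell to $u_j$ or $v_j$. All its members have the same $\bar x$, and hence the same bath. The fibres therefore partition the words of $\Omega^n$ that have at least $N_1$ active cells. We give a fibre the coordinates $(s,\theta)\in\Omega^b\times\{0,1\}^N$, and write $|\theta|$ for the number of excited bath cells. Let $x=(s,\theta)$ and $y=(s',\theta')$ lie in one fibre and have an arbitrary common continuation beyond $n$. Then $x^\circ=y^\circ$, and subtracting two instances of \eqref{eqn:additive} gives
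\begin{equation}\label{eqn:fibre}
 \bigl|H(x,y)-(h(s)+\Delta|\theta|)+(h(s')+\Delta|\theta'|)\bigr|\le5\eps.
\end{equation}

\smallskip
\emph{Step 3: A random move.}
We define a stochastic matrix $K$ on $\Omega^n$ according to the type of the initial word $x$.

\emph{Type I: $x$ has fewer than $N_1$ active cells.} Apply $\varphi$, choose an inactive cell $B_j$ uniformly, and write $v_j$ on it.

\emph{Type II: $x=(s,\theta)$ lies in a fibre and $|\theta|<\eta N$.} Apply $\varphi$, and excite a uniformly chosen unexcited bath cell.

\emph{Type III: $x=(s,\theta)$ lies in a fibre and $|\theta|\ge\eta N$.} Regarding $g$ as a function of $s$, put
\[ \ell(s):=\lfloor h(s)/\Delta\rfloor,\qquad q(s):=\max\{0,\lfloor g(s)/\Delta\rfloor-1\}, \]
and call $\ell(s)+|\theta|$ the \emph{level} of a point $(s,\theta)$ of the fibre. Move to a uniformly chosen point of the fibre whose level is lower by $q(s)$. Since $|h|\le b$, we have $|\ell(s)|+q(s)\le R\le|\theta|$, so such points exist.

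In types I and II, the energy released differs from $g(x)$ by less than $2$, by Lemma \ref{lem:irreversible} and (H2). In type III, it differs from $\Delta q(s)$ by at most $\Delta+5\eps$, by \eqref{eqn:fibre}, and $0\le g(s)-\Delta q(s)<2\Delta$. As $3\Delta+5\eps<4$, every possible move releases $g(x)$ with an error less than $4$, whatever the sites beyond $n$ are. By Lemma \ref{lem:hall}, it remains to show that the load at each word $y$ is at most $D$.

\smallskip
\emph{Step 4: The load.}
If a word of type I can move to $y$, then $y$ has at most $N_1$ active cells. The word is determined by the overwritten cell, the former content of that cell, and its first $a$ symbols. Thus type I contributes at most $A^{a+r}N_1/(J-N_1)\le\rho$.

A word of type II that can move to $y$ lies in the fibre of $y$. It is determined by its first $a$ symbols and by one of the fewer than $\eta N+1$ excited bath cells of $y$. Thus type II contributes at most
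\[ A^a\,\frac{\eta N+1}{(1-\eta)N}\le4\eta A^a\le\rho. \]

Suppose finally that a word of type III can move to $y$, and let $L$ be the level of $y$. Then $L\ge\eta N-R\ge\eta N/2$, and type III contributes at most
\[ \Lambda:=\sum_{s\in\Omega^b}\binom{N}{L-\ell(s)+q(s)}\Big/\sum_{s\in\Omega^b}\binom{N}{L-\ell(s)}. \]
If $L\ge N/2+R$, then $\Lambda\le1$ by termwise comparison, because $q\ge0$. Otherwise \eqref{eqn:binomial} applies, with $\eta/2\le z\le1$. Write $z=e^{-\beta\Delta}$, so that $0\le\beta\le\beta_1$. The definitions of $\ell$ and $q$ give
\[ e^{-\beta h(s)}\le z^{\ell(s)}\le z^{-1}e^{-\beta h(s)},\qquad z^{-1}\bigl(z^{-q(s)}-1\bigr)\le e^{\beta g(s)}-1. \]
The last inequality is trivial if $q(s)=0$, and follows from $\Delta(q(s)+1)\le g(s)$ otherwise. Consequently,
\begin{align}
 \kappa^{-2}\Lambda
 &\le\frac{\sum_sz^{\ell(s)-q(s)}}{\sum_sz^{\ell(s)}}
 =1+\frac{\sum_sz^{\ell(s)}(z^{-q(s)}-1)}{\sum_sz^{\ell(s)}}\nonumber\\
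 &\le1+\frac{\sum_se^{-\beta h(s)}(e^{\beta g(s)}-1)}{\sum_se^{-\beta h(s)}}
 =\sum_s\gamma_b^\beta(s\mid\bar x)\,e^{\beta g(s)}\le D_1.\label{eqn:load}
\end{align}
In both cases $\Lambda\le D_1+\rho$. The total load is therefore at most $D_1+3\rho=D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:duality}]
(a) By Lemma \ref{lem:stroke}, $W_n(\omega)=H(\omega,F\omega)\le E(\omega)$ for a $D$-stroke $F$ on $\Omega^n$. For every $x$,
\[ \sum_{s\in\Omega^n}\gamma_n^\beta(s\mid x)\,e^{\beta W_n(x[s])}=\sum_{s\in\Omega^n}\gamma_n^\beta(Fs\mid x)\le D. \]
Hence $\int e^{\beta W_n}d\mu\le D$ for $\mu\in\G_\beta$, and Fatou's lemma gives $\cost(\uW)\le D$.

(b) Choose rational-valued local functions $0=f_0\le f_1\le\cdots$ increasing pointwise to $f$. Proposition \ref{prop:stroke} provides $D$-strokes $F_i$, with $F_0=\mathrm{id}$, such that
\begin{equation}\label{eqn:track}
 \max_x|H(x,F_ix)-f_i(x)|<4.
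\end{equation}
The engine of Lemma \ref{lem:stroke} has $|W_n-f_i|<4$ for $n_i\le n<n_{i+1}$. It is therefore prudent with $c=8$ and satisfies the stated bounds.
\end{proof}

\begin{rem}
If $H$ is computable and $f$ is lower semicomputable, this engine can be taken computable. Indeed, $(f_i)_i$ can be chosen computable, and \eqref{eqn:track} is then a semidecidable property of $F_i$. Since a stroke with this property exists, exhaustive search finds one.
\end{rem}

To pass from a test to a function of $x$ alone, we minimize over the unknown parameter. This is Levin's device for testing a compact class of measures \cite{Levin,BGHRS}. Lemma \ref{lem:cutoff} compensates for the noncompactness of the range of $\beta$.

\begin{proof}[Proof of Theorem \ref{thm:temperature}]
For $j\in\mathbb{Z}$, let $I_j:=(2^{j-1},2^{j+1})$ and define
\[ \psi_j(x):=\min_{\beta\in\overline{I_j}}\frac1\beta\log\Bigl(1+\frac{t(x,\beta)+t_0(x,\beta)}{10}\Bigr),\qquad\chi_j:=\chi_{I_j,\,2^{-|j|}/8}. \]
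With $\chi:=\chi_{\emptyset,1/8}$, put
\[ f:=\min\Bigl\{E,\ \max\bigl\{\chi,\ \sup_{j\in\mathbb{Z}}\min\{\psi_j,\chi_j\}\bigr\}\Bigr\}. \]
The function $\psi_j$ is lower semicontinuous because $\overline{I_j}$ is compact, and $E$ is a supremum of continuous functions. Hence $f$ is lower semicontinuous. For the same reasons, it is lower semicomputable if $H$ is computable and $t$ is lower semicomputable.

Let $\mu\in\G_\beta$. We have
\[ e^{\beta f}-1\le(e^{\beta\chi}-1)+\sum_{j:\,\beta\notin I_j}(e^{\beta\chi_j}-1)+\sum_{j:\,\beta\in I_j}(e^{\beta\psi_j}-1). \]
The last sum has at most two terms, each bounded by $(t(\cdot,\beta)+t_0(\cdot,\beta))/10$. Integration gives
\[ \cost(f)\le1+\frac18+\frac38+\frac25<2, \]
so Theorem \ref{thm:duality} yields a prudent one-bit engine with $\uW\ge f-4$.

In case (a), $E(\omega)=\chi(\omega)=\infty$, and so $f(\omega)=\infty$. In case (b), choose $j$ with $\beta\in I_j$. Then $E(\omega)=\chi_j(\omega)=\infty$, and $t_0(\omega,\beta')=\infty$ for all $\beta'\ne\beta$. It follows that $f(\omega)\ge\psi_j(\omega)\ge\beta^{-1}\log(1+t(\omega,\beta)/10)$.
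\end{proof}

\begin{rem}
The bit of memory is necessary. If $D=1$, then $W_n$ has mean zero under the uniform product measure, so a prudent engine has $\uW<\infty$ almost everywhere by Fatou's lemma. Yet almost every configuration has $E=\infty$ and, since $\nu_n^1/\nu_n^0\to1$, lies in no $X_\beta$. Some form of prudence is also needed for $\oW$ to be meaningful: an engine that tries all finite permutations in turn has $\oW=E$.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:random}]
We use two standard facts \cite{Gacs05,BGHRS}. First, the space $\mathcal{M}$ of probability measures on $\Omega^\infty$ is effectively compact. Second, $\mathbf{t}$ is lower semicomputable on $\Omega^\infty\times\mathcal{M}$, satisfies $\int\mathbf{t}(\cdot,\mu)\,d\mu\le1$, and has the following property, which combines universality with the trimming of tests. For each lower semicomputable $\tau\ge0$ on $\Omega^\infty\times\mathcal{M}$, there is a constant $C$ such that $\tau(\cdot,\mu)\le C\,\mathbf{t}(\cdot,\mu)$ for every $\mu$ with $\int\tau(\cdot,\mu)\,d\mu\le1$.

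Put $t^*(x,\beta):=\min_{\mu\in\G_\beta}\mathbf{t}(x,\mu)$. The relation $\mu\in\G_\beta$ is effectively closed, being given by the equations \eqref{eqn:DLR} in the Appendix. We have $t^*(x,\beta)>\lambda$ exactly when every $\mu\in\mathcal{M}$ satisfies $\mu\notin\G_\beta$ or $\mathbf{t}(x,\mu)>\lambda$. By effective compactness, $t^*$ is a lower semicomputable test. Let $W_n^*$ be the work of the computable engine that the proof of Theorem \ref{thm:temperature} associates with $t^*$.

We claim that every lower semicomputable test $t$ satisfies
\begin{equation}\label{eqn:universal}
 t\le C\,t^*
\end{equation}
for some constant $C$. Let $\tau(x,\mu)$ be the supremum of $\min_{\beta\in[\beta',\beta'']}t(x,\beta)$ over all rationals $0<\beta'<\beta''$ such that
\[ \int Y_1^{\beta'}d\mu<0<\int Y_1^{\beta''}d\mu, \]
with $\sup\emptyset:=0$. This function is lower semicomputable. For $\mu\in\G_\beta$, the integral $\int Y_1^{\beta'}d\mu$ is strictly increasing in $\beta'$ and vanishes at $\beta$. The displayed condition then reads $\beta'<\beta<\beta''$, and lower semicontinuity gives $\tau(x,\mu)=t(x,\beta)$. The second fact above proves \eqref{eqn:universal}.

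Consider a computable prudent engine with $D$ memory states and a rational reserve $c$. By Theorem \ref{thm:duality}(a), $D^{-1}e^{\beta(\oW(x)-c)}$ is a lower semicomputable test. Thus \eqref{eqn:universal} gives
\begin{equation}\label{eqn:upper}
 \beta\,\oW(\omega)\le d(\omega,\beta)+\beta c+\log(CD)\qquad\text{for all $\omega$ and $\beta$}.
\end{equation}
Together with $\oW\le E$, this shows that (iii) implies (ii). Clearly (ii) implies (i). If (i) holds and $E(\omega)=\infty$, then Theorem \ref{thm:temperature} gives a $\beta$ with $\omega\in X_\beta$ and $t^*(\omega,\beta)<\infty$, which is (iii).

Finally, let $\omega$ be random for some $\mu\in\G_\beta$. Applying \eqref{eqn:universal} to $t_0$ shows that $\omega\in X_\beta$, so $\beta$ is unique. Theorem \ref{thm:temperature}(b) gives $\beta\sup_nW_n^*(\omega)\ge d(\omega,\beta)-\log10-4\beta$. With \eqref{eqn:upper}, this proves \eqref{eqn:free}.
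\end{proof}

%==================================================================
\section{Applications}
%==================================================================

\subsection{Markovian law of large numbers without a Forecaster}

Let $k\ge1$ and $\Phi:\Omega^{k+1}\to\mathbb{R}$, and consider the chain
\[ H(x,y):=\sum_{i\ge1}\bigl\{\Phi(x_i\cdots x_{i+k})-\Phi(y_i\cdots y_{i+k})\bigr\}. \]
We assume that some change at a site beyond $k$ alters the energy, so that (H1)--(H3) hold in a suitable unit. Let $\lambda_\beta$ and $\xi_\beta$ be the Perron eigenvalue and right eigenvector of the transfer matrix on $\Omega^k$ whose entry from $a_1^k$ to $a_2^kb$ is $e^{-\beta\Phi(a_1^kb)}$. It is standard that $\G_\beta$ consists of a single measure $P_\beta$, the $k$th-order Markov chain with kernel
\[ M_\beta(b\mid a_1^k):=\frac{e^{-\beta\Phi(a_1^kb)}\,\xi_\beta(a_2^kb)}{\lambda_\beta\,\xi_\beta(a_1^k)} \]
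and initial law proportional to $\xi_\beta$. Let $\pi_\beta$ be the stationary distribution of $M_\beta$.

\begin{cor}\label{cor:markov}
Scientist has a prudent one-bit engine for which $W_n\to\infty$ unless either $E(\omega)<\infty$, or there is a $\beta\in(0,\infty)$ such that every word $a_1^l$ with $l\ge k$ occurs in $\omega$ with limiting frequency
\[ \pi_\beta(a_1^k)\prod_{i=k+1}^lM_\beta(a_i\mid a_{i-k}^{i-1}). \]
\end{cor}

\begin{proof}
Let $K_n^\beta:=Q_{LZ}(\omega_1^n)/P_\beta(\omega_1^n)$ be the capital of the Lempel-Ziv betting strategy of \cite{NF} against $P_\beta$. It is a nonnegative $P_\beta$-martingale with $K_0^\beta=1$, and it is continuous in $\beta$. Ville's inequality $P_\beta(\sup_nK_n^\beta>\lambda)\le1/\lambda$ shows that $t:=\frac12\sup_n(K_n^\beta)^{1/2}$ is a test. By Theorem \ref{thm:temperature}, the corresponding engine extracts infinite work unless $E(\omega)<\infty$ or $K_n^\beta$ is bounded for some $\beta$. The proof of \cite[Theorem 1.2]{NF} shows that boundedness of $K_n^\beta$ implies the stated frequencies.
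\end{proof}

The same argument turns any family of prudent betting strategies, continuous in $\beta$, into one engine. The kernel that Forecaster announces in \cite{NF} is now determined by the Hamiltonian, up to the one parameter left to Nature.

\subsection{Thermal contact}

Take two systems with Hamiltonians $H^{(1)}$ and $H^{(2)}$, placed on the odd and even sites. To bring them into contact is to let one engine act on both. The compound has the Hamiltonian $H^{(1)}+H^{(2)}$, and we choose a unit in which all three Hamiltonians satisfy (H2).

\begin{cor}[Zeroth law]\label{cor:zeroth}
Some prudent one-bit engine extracts infinite work from a pair $(x,y)$ unless $x$ and $y$ both have finite excitation energy, or both have the same inverse temperature $\beta\in(0,\infty)$. Conversely, if $x$ and $y$ are drawn independently from Gibbs measures at the same $\beta\in(0,\infty)$, then every engine has $\uW<\infty$ almost surely.
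\end{cor}

\begin{proof}
The marginals of a Gibbs measure of the compound are Gibbs measures of the parts. Hence $\frac12t_0^{(1)}(x,\beta)+\frac12t_0^{(2)}(y,\beta)$ is a test for the compound, where $t_0^{(i)}$ is the test of Lemma \ref{lem:thermometer} for $H^{(i)}$. Since excitation energies add, Theorem \ref{thm:temperature} gives the first assertion. A product of Gibbs measures at the same $\beta$ is a Gibbs measure of the compound, so the second follows from Theorem \ref{thm:duality}(a).
\end{proof}

Similarly, applying Theorem \ref{thm:temperature} to the test $t_0$ of another family of cells forces two thermometers in the same system to agree.

\subsection{Probability}

Shafer and Vovk define the upper probability of an event as the capital needed to secure a unit payoff on it. In Kelvin's game, memory takes the place of capital. For $Z\subset\Omega^\infty$ and $w>0$, let $D_\beta(Z,w)$ be the least number of memory states of a prudent engine with $\uW\ge w$ on $Z\cap X_\beta$. No measure enters this definition.

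We call $H$ \emph{commensurate} if it takes values in $\delta\mathbb{Z}$ and $\Delta_j\equiv\delta$ for all $j$. For suitable cells and unit, this covers every nontrivial integer-valued translation-invariant interaction of finite range, including the Ising and Potts models. Indeed, the greatest common divisor of the values of $H$ is an integer combination of finitely many of them, and the corresponding local changes can be placed side by side in one cell.

\begin{thm}\label{thm:probability}
Let $H$ be commensurate, let $0<\beta<\infty$, and let $w$ be a positive multiple of $\delta$. Suppose that $Z$ is closed, or that $Z$ is Borel and $\G_\beta$ is a singleton. With $\overline P_\beta(Z):=\sup_{\mu\in\G_\beta}\mu(Z)$, we have
\[ e^{\beta w}\,\overline P_\beta(Z)\le D_\beta(Z,w)\le e^{\beta w}\,\overline P_\beta(Z)+2. \]
In particular, as $w\to\infty$ through multiples of $\delta$,
\[ \frac{\log D_\beta(\Omega^\infty,w)}{w}\to\beta\qquad\text{and}\qquad\frac{D_\beta(Z,w)}{D_\beta(\Omega^\infty,w)}\to\overline P_\beta(Z). \]
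\end{thm}

\begin{proof}
Put $Q:=e^{\beta w}\overline P_\beta(Z)$. The lower bound follows from Theorem \ref{thm:duality}(a), since $\mu(X_\beta)=1$ for $\mu\in\G_\beta$.

For the upper bound, let $D:=\lfloor Q\rfloor+2$ and choose a rational $\zeta>0$ with $1+Q+2\zeta<D$. There is an open $U\supset Z$ with $e^{\beta w}\sup_{\mu\in\G_\beta}\mu(U)<Q+\zeta$. For a singleton this is outer regularity. For closed $Z$ it follows from the compactness of $\G_\beta$, applied to clopen sets decreasing to $Z$. Write $U$ as an increasing union of clopen sets $U_i$, $i\ge1$. By the first assertion of Lemma \ref{lem:volume} and compactness, there are rational open intervals $I_i\ni\beta$ such that $e^{\beta'w}\mu(U_i)\le Q+\zeta$ for all $\beta'\in I_i$ and $\mu\in\G_{\beta'}$. The open set
\[ O:=\{E>w\}\cap\bigcup_{i\ge1}\bigl(U_i\cap\{\chi_{I_i,\,2^{-i}\zeta}>w\}\bigr) \]
contains $Z\cap X_\beta$. Given any $\beta'>0$ and $\mu\in\G_{\beta'}$, split the union according to whether $\beta'\in I_i$. Since the $U_i$ increase, the indices with $\beta'\in I_i$ contribute at most $Q+\zeta$ to $(e^{\beta'w}-1)\mu(O)$. The others contribute at most $\zeta$, by Lemma \ref{lem:cutoff}(a). Thus $f:=w\one_O$ satisfies $f\le E$ and $\cost(f)<D$.

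It remains to remove the loss of $4$ on $X_\beta$. We follow the proof of Theorem \ref{thm:duality}(b) with $f_i:=w\one_{O_i}$, where the $O_i$ are clopen and increase to $O$. In the proof of Proposition \ref{prop:stroke} for $g=f_i$, we additionally require
\[ \eta\le1/i,\qquad\eta N\ge j_0,\qquad\eta J\ge N_1+j_0, \]
which is compatible with the order of the choices. Since $\Delta_j\equiv\delta$, we may select the consecutive cells $B_{j_0+1},\dots,B_{j_0+J}$, take the first $N$ active ones as the bath, and put $\Delta=\delta$. Now $\ell=h/\delta$ exactly, and we redefine $q:=g/\delta$. The ratio $\sum_sz^{\ell(s)-q(s)}/\sum_sz^{\ell(s)}$ in \eqref{eqn:load} then equals $\sum_s\gamma_b^\beta(s\mid\bar x)e^{\beta g(s)}$, for the value of $\beta$ defined there, so the bound on the load persists. By \eqref{eqn:fibre}, a move of type III releases $g(x)$ with an error of at most $5\eps<\delta$. The error lies in $\delta\mathbb{Z}$, so it is zero.

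Let $\omega\in X_\beta$. Since $\liminf_n\nu_n^1(\omega)/n>0$ and $J\ge N\ge1/\eta\ge i$, for all large $i$ we have $\nu_J^1(\omega)\ge2\eta J$ and $\nu_N^1(\omega)\ge2\eta N$. Then $\omega$ has at least $\nu_J^1(\omega)-j_0\ge N_1$ active selected cells, and $|\theta|\ge\nu_N^1(\omega)-j_0\ge\eta N$. So $\omega$ is of type III, and $H(\omega,F_i\omega)=f_i(\omega)$. Hence $\uW=w$ on $Z\cap X_\beta$.
\end{proof}

%==================================================================
\section{Concluding remarks}
%==================================================================

We have shown that a game about energy and reversibility alone determines the equilibrium theory of a classical spin system. Temperature fixes the rate at which memory is exchanged for work, and equilibrium is randomness for a Gibbs measure. Free energy is temperature times randomness deficiency, and for commensurate systems the Gibbs probabilities are limiting ratios of memory sizes.

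Our engines are not efficient. Their permutations come from a matching argument and are found by exhaustive search. It would be interesting to know which laws can be forced by engines running in polynomial time, and whether Corollary \ref{cor:markov} is one of them. The construction also relies on classical spins with bounded local energies, and we do not know whether Theorem \ref{thm:duality} has an analogue for noncommuting quantum interactions.

%==================================================================
\appendix
\section{Proofs of the lemmas}
%==================================================================

\subsection{Proof of Lemma \ref{lem:stroke}}

The map from $\omega_1\cdots\omega_n$ to the first $n$ symbols of $x^{(n)}$ together with $m_n$ is injective. Forgetting $m_n$ leaves a $D$-stroke.

Conversely, choose $0=n_0<n_1<\cdots$ so that $F_i$ acts on $\Omega^{n_i}$. Numbering the preimages of each word lifts $F_i$ to an injection $\tilde F_i:\Omega^{n_i}\to\Omega^{n_i}\times\{1,\dots,D\}$, where $\tilde F_0\omega=(\omega,1)$. The extension of $\tilde F_{i-1}$ to $\Omega^{n_i}$ is also injective. Hence there is a permutation $\sigma_{n_i}$ with $\sigma_{n_i}\circ\tilde F_{i-1}=\tilde F_i$. Let all other $\sigma_n$ be the identity. Each step is a finite computation. \qed

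\subsection{Proof of Lemma \ref{lem:hall}}

For $S\subset\Omega^n$, let $S'$ be the set of $y$ such that $K(x,y)>0$ for some $x\in S$. Then
\[ |S|=\sum_{x\in S}\sum_{y\in S'}K(x,y)\le D\,|S'|. \]
Hall's marriage theorem, applied with $D$ copies of each $y$, gives $F$. \qed

\subsection{Proof of Lemma \ref{lem:irreversible}}

Fix $x$. Since $g(x)\le E(x)$, some $y\sim x$ has $H(x,y)>g(x)-1$. Pass from $x$ to $y$ one site at a time, and stop as soon as the total energy released exceeds $g(x)-1$. By (H2) and $g\ge0$, this gives a pattern $u$ with $g(x)-1<H(x,x[u])\le g(x)$. By (H1), the inequality $|H(x',x'[u])-g(x')|<1$ holds for all $x'$ in a cylinder around $x$. Finitely many such cylinders cover $\Omega^\infty$. Take $a$ so large that these cylinders, their patterns, and $g$ involve only the first $a$ sites. Let $\varphi$ write the pattern of the first cylinder containing its argument. \qed

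\subsection{Proof of Lemma \ref{lem:volume}}

A measure $\mu$ belongs to $\G_\beta$ if and only if
\begin{equation}\label{eqn:DLR}
 \int\sum_{s\in\Omega^n}\gamma_n^\beta(s\mid x)\,\one_\Gamma(x[s])\,d\mu(x)=\mu(\Gamma)
\end{equation}
for all $n$ and all cylinders $\Gamma$. By (H1), both sides are jointly continuous in $(\beta,\mu)$. This proves the first assertion.

Suppose that the second fails for triples $(b_i,x_i,\beta_i')$ with $b_i\to\infty$. Let $\mu_i$ be the law of $x_i[s]$ when $s$ has distribution $\gamma_{b_i}^{\beta_i'}(\,\cdot\mid x_i)$. It satisfies \eqref{eqn:DLR} at $\beta_i'$ for all $n\le b_i$. Along a subsequence, $\beta_i'\to\beta\in[0,\beta_1]$ and $\mu_i\to\mu$ weakly. Then $\mu\in\G_\beta$ and $\int e^{\beta g}d\mu\ge D_1$. For $\beta>0$ this contradicts $\cost(g)<D_1$. For $\beta=0$ it contradicts $D_1>\cost(g)\ge1$. \qed

\subsection{Proof of Lemma \ref{lem:thermometer}}

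For $\beta<\beta'$, we have
\[ \sum_{j\le n}(Y_j^{\beta'}-Y_j^\beta)\ge\nu_n^0\min_{\delta\le\Delta\le1}(e^{-\beta\Delta}-e^{-\beta'\Delta}). \]
The minimum is positive, so $X_\beta\cap X_{\beta'}=\emptyset$. On $X_\beta$ we have $\nu_n^1\ge e^{-\beta}\nu_n^0-o(n)$, whence $\liminf_n\nu_n^1/n>0$. Replacing $v_j$ by $u_j$ releases at least $\delta$ each time, so $E=\infty$ there.

Let $\mu\in\G_\beta$. Given the sites outside $B_j$, the probabilities of $v_j$ and $u_j$ have ratio $e^{-\beta\Delta_j}$, so $Y_j^\beta$ has conditional mean zero. For $i<j$, the function $Y_i^\beta(x)$ is within $\beta2^{-j}$ of $Y_i^\beta(x[u_j])$, which does not depend on the sites in $B_j$. Thus $|\int Y_i^\beta Y_j^\beta\,d\mu|\le\beta2^{-j}$. Since $|Y_j^\beta|\le1$, we get
\[ \int\Bigl(\sum_{j\le n}Y_j^\beta\Bigr)^2d\mu\le n+2\beta. \]
By (H2), the conditional probability of $u_j$ is at least $p:=A^{-r}e^{-\beta}$. Successive conditioning gives $\int2^{-\nu_n^0}d\mu\le(1-p/2)^n\le e^{-pn/2}$. Therefore
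\[ t_0(x,\beta):=\frac{1}{2+3\beta+4/p}\Bigl\{\sum_{i\ge1}\Bigl(\frac1{i^2}\sum_{j\le i^2}Y_j^\beta(x)\Bigr)^2+\sum_{n\ge1}e^{pn/4}\,2^{-\nu_n^0(x)}\Bigr\} \]
has integral at most $1$. As a series of nonnegative continuous functions it is lower semicontinuous, and it is lower semicomputable for computable $H$.

If $t_0(x,\beta)<\infty$, the averages of $Y_j^\beta(x)$ tend to zero along the squares, and hence along all integers because $|Y_j^\beta|\le1$. Moreover, $\nu_n^0(x)\log2\ge pn/4-O(1)$. Thus $x\in X_\beta$. \qed

\subsection{Proof of Lemma \ref{lem:cutoff}}

Enumerate as $(s_i,s_i',k_i)$, $i\ge1$, all triples consisting of two words of equal length and a positive integer such that
\[ H(x[s_i],x[s_i'])>k_i+1\qquad\text{for all }x. \]
Let $\Gamma_i$ be the cylinder of $s_i$. Comparing the conditional probabilities of $s_i$ and $s_i'$, we obtain
\begin{equation}\label{eqn:cold}
 \mu(\Gamma_i)\le e^{-\beta(k_i+1)}\qquad(\mu\in\G_\beta).
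\end{equation}
Choose integers $T_i\ge1$ so large that $e^{k_i/T_i}-1$ and $e^{-T_i}$ are both less than $2^{-i}\eps$. Define
\[ O_i:=\bigl\{x\in\Gamma_i\ \big|\ t_0(x,\beta)>2^ie^{k_iT_i}/\eps\ \text{ for all }\beta\in I^c\cap[1/T_i,T_i]\bigr\},\qquad\chi:=\sup_ik_i\one_{O_i}. \]
The range of $\beta$ in this definition is compact, so $O_i$ is open and $\chi$ is lower semicontinuous. For computable $H$, the enumeration is effective and the $O_i$ are uniformly effectively open.

Let $\beta\in I^c$ and $\mu\in\G_\beta$. We claim that $(e^{\beta k_i}-1)\mu(O_i)\le2^{-i}\eps$. For $\beta<1/T_i$, the first factor is already this small. For $1/T_i\le\beta\le T_i$, the claim follows from Markov's inequality for $t_0(\cdot,\beta)$. For $\beta>T_i$, the product is at most $e^{-\beta}$ by \eqref{eqn:cold}. Summing over $i$ proves (a).

If $E(x)=\infty$, then by (H1) the configuration $x$ lies in cylinders $\Gamma_i$ with arbitrarily large $k_i$. If also $x\notin\bigcup_{\beta\in I^c}X_\beta$, then $t_0(x,\beta)=\infty$ on $I^c$, so $x\in O_i$ for each of these $i$. This proves (b). \qed

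\end{document}
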